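# Depth separation for hierarchical processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hierarchical nonparametric priors are meant to let related populations learn from one another. We determine how much they can learn when $d$ distributions on $k$ species agree with a common distribution, up to normalization, outside $s\le k/4$ species each. Species are observed directly, and performance is measured by cumulative Kullback–Leibler prediction risk. If the sample size $N$ per population is large enough, the minimax risk among hierarchical priors on nonrandom trees of depth at most $L$ is
$$k+sd\,\min\{d,k/s\}^{1/L},$$
up to a factor of order $L\log(Nkd)$. The lower bound allows any root, any Lévy measures and any hyperpriors. The upper bound is attained by a hierarchical Pitman–Yor process with a uniform prior on the discount. Thus each additional level lowers the exponent, although the populations need have no tree structure. Once $d\ge k/s$, two-level hierarchies improve on separate analyses by at most a logarithmic factor in the worst case. For large $k$ and $N$, the same holds for Dirichlet hierarchies of any given depth. In contrast, Pitman–Yor processes on an arbitrary balanced binary tree are minimax among all procedures, up to logarithmic factors.

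**Keywords:** Bayesian nonparametrics, Borrowing of information, Depth separation, Hierarchical processes, Minimax prediction, Pitman–Yor process.

**AMS Classification:** 62G05; 62C20; 60G57.

## 1 Introduction

A hierarchical process links several populations by centering their random distributions at a common random parent. The hierarchical Dirichlet process [15] is the best known instance. Camerlenghi, Lijoi, Orbanz and Prünster [3] obtained the partition law and the posterior for two-level hierarchies of normalized completely random measures and of Pitman–Yor processes. Their theory was extended to species sampling layers in [2]; see also [6, 8]. Deeper hierarchies are common when the populations come with a tree, as in language models [14, 17].

The purpose of all these priors is to share information, but less is known about how much they share. Gains from estimating the base measure of a hierarchical Dirichlet mixture are established in [12], and contraction rates for a modified version appear in [5]. These results concern particular priors. They leave open what can be achieved by varying the layers within the general class of [3], and whether further levels help when the populations have no natural grouping.

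This paper answers both questions, up to logarithmic factors, for populations that differ in a few species. The simplest case already shows the outcome. Take $k$ populations and $k$ species, let population $i$ be uniform on all species except the $i$-th, and draw $N=k^3$ observations from each. As $k\to\infty$, the cumulative prediction risk behaves as follows. A two-level hierarchy has depth $L=1$.

| Prior | Risk |
|---|---|
| Independent uniform priors | $O(k^2\log k)$ |
| Best hierarchy of depth $L$, for fixed $L$ | $k^{1+1/L+o(1)}$ |
| Any hierarchy of Dirichlet layers, of depth at most $\sqrt k$ | at least $ck^2$ |
| Pitman–Yor layers on a balanced binary tree | $O(k\log^2k)$ |

The lower bounds hold even if the tree, the root and the weights are designed with full knowledge of the true distributions. In particular, no choice of Lévy measures or hyperpriors can replace one missing level.

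The reason is an asymmetry. A child can cheaply give a species more mass than its parent does, by placing one large atom there. To give it less mass, the child must either make a very large number of small atoms avoid that species, or use larger atoms and so disturb all the other species. A deep hierarchy avoids such losses by starting below all the populations and adding mass in stages. The work of each stage is shared by all the populations beneath it.

Sparse differences between discrete distributions were studied by Huang, Lee, Dobriban and Hassani [10], who found minimax estimation rates by non-Bayesian methods. Williamson, Wang, Heller and Blei [16] observed that the hierarchical Dirichlet process ties the prevalence of a component across groups to its weight within groups. The closest separation theorem we know is that of Giordano, Ray and Schmidt-Hieber [9]. They separate Gaussian process priors from deep ones for compositional regression functions, and ask about limitations at a fixed depth. We know of no earlier result that separates every two consecutive depths of hierarchical random measures.

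Several of our tools are classical. The upper bound uses the prior mass argument of Barron [1]. Its count of gains along a tree is a form of the irreversible parsimony of Camin and Sokal [4]. The anticoncentration step uses characteristic functions in the manner of Esseen [7]. Trade-offs between size and depth are also familiar for circuits without subtraction [11].

### 1.1 Predictive risk

Write $[k]=\{1,\dots,k\}$ and let $\boldsymbol P=(P_1,\dots,P_d)$ be distributions on $[k]$, with $d\ge2$. We observe $N$ independent draws from each $P_i$ and denote their joint law by $\boldsymbol P^N$. A prior $\Pi$ on vectors $(\tilde p_1,\dots,\tilde p_d)$ gives the observations a partially exchangeable marginal law $M_\Pi$. Its risk is
$$R_N(\Pi,\boldsymbol P)=\mathrm{KL}(\boldsymbol P^N\,\|\,M_\Pi).\tag{1}$$
By the chain rule, this is the total expected excess logarithmic loss of the posterior predictive distributions, when the $dN$ observations are revealed in any fixed order.

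Independent uniform priors make all vectors of counts equally likely. There are at most $(N+1)^{k-1}$ such vectors per sample, so these priors satisfy
$$R_N(\Pi,\boldsymbol P)\le d(k-1)\log(N+1).\tag{2}$$
This is our benchmark for sharing no information.

With a diffuse base measure, as in [3], only the ties among observations matter. We then use $R^\circ_N(\Pi,\boldsymbol P)$, defined as in (1) with both laws replaced by those of the induced partition of the $dN$ observations. The second law is the one described by the partially exchangeable partition probability function of $\Pi$.

### 1.2 Outline

Section 2 defines the priors. Section 3 gives lower bounds for general and for Dirichlet hierarchies. Section 4 gives oracle inequalities for Pitman–Yor hierarchies. Section 5 combines them into the minimax theorem. All proofs are in the appendix.

## 2 Hierarchical processes on trees

Let $T$ be a finite tree with root $o$ and leaves $1,\dots,d$. Its depth is the largest number of edges from the root to a leaf. Write $v^-$ for the parent of $v$ and $m_v$ for the number of leaves beneath $v$. A leaf counts as being beneath itself.

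### 2.1 General hierarchies

A *hierarchical prior* is specified by a tree $T$, a probability measure $\tilde p_o$, and nonnegative weights $(w_{v,h})_{h\ge0}$ summing to one for each $v\ne o$. All these objects may be random, with an arbitrary joint law. Given them, the other measures are generated one generation at a time:
$$\tilde p_v=w_{v,0}\,\tilde p_{v^-}+\sum_{h\ge1}w_{v,h}\,\delta_{Z_{v,h}},\qquad Z_{v,h}\sim\tilde p_{v^-}.\tag{3}$$
The labels $Z_{v,h}$ in a generation are conditionally independent given everything generated before them. The leaves provide $(\tilde p_1,\dots,\tilde p_d)$.

Depth one includes the hierarchical normalized random measures and Pitman–Yor processes of [3] and the hierarchical species sampling models of [2], with any hyperpriors. Since weights may depend on the root, it also includes the normalized hierarchical vectors of [6].

We say that $\Pi$ has *Dirichlet layers* if there are positive variables $\alpha_v$ such that, given $T$, $\tilde p_o$ and $(\alpha_v)$, the weight sequences are independent and are those of Dirichlet processes with concentrations $\alpha_v$. The joint law of $T$, $\tilde p_o$ and $(\alpha_v)$ is again arbitrary.

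The two risks of Section 1.1 are related as follows.

**Lemma 1.** *Let $\Pi$ be a hierarchical prior on a Polish space, with an almost surely discrete root. Label the atoms of the root independently and uniformly in $[k]$, and push all the measures forward by this labeling. The result is a hierarchical prior $\Pi'$ on $[k]$, with the same tree and weights, and*
$$R_N(\Pi',\boldsymbol P)\le R_N^\circ(\Pi,\boldsymbol P)+k\log k.$$

Hence, for discrete roots, all the lower bounds below hold for $R_N^\circ$ after subtracting $k\log k$.

### 2.2 Hierarchical Pitman–Yor processes

Fix $\sigma_0\in[0,1)$, $\theta_0>-\sigma_0$ and $\theta\ge0$. For a nonrandom tree $T$, let $\Pi_T$ be the prior
$$\sigma\sim\mathrm U(0,1),\qquad \tilde p_o\sim\mathrm{PY}(\sigma_0,\theta_0;P_0),\qquad \tilde p_v\mid\tilde p_{v^-},\sigma\sim\mathrm{PY}(\sigma,\theta;\tilde p_{v^-}),\tag{4}$$
with $\sigma$ independent of $\tilde p_o$. We take $P_0$ diffuse for the risk $R_N^\circ$ and uniform on $[k]$ for the risk $R_N$. The choice $\theta=0$ gives normalized stable layers.

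We use two standard representations; see [13] and [3, Section 2.2].

- The weights of the root are $V_j\prod_{l<j}(1-V_l)$, with independent $V_j\sim\mathrm{Beta}(1-\sigma_0,\theta_0+j\sigma_0)$.
- Suppose the parent gives masses $q_j$ to the cells of a finite partition. Let $\mu_j=q_j^{1/\sigma}U_j$, where the $U_j$ are independent and $\mathbb E e^{-uU_j}=e^{-u^\sigma}$. The masses of the child have the law of $(\mu_j/\sum_l\mu_l)_j$ after a change of measure with density
$$\frac{\Gamma(1+\theta)}{\Gamma(1+\theta/\sigma)}\Big(\sum_l\mu_l\Big)^{-\theta}.\tag{5}$$

## 3 Lower bounds at a given depth

Fix $\kappa\ge1$ and $\gamma\in(0,1]$, and let $1\le s\le k/4$. We consider populations in each of which a set of species is under-represented.

**(D)** There are numbers $p_j\ge1/(\kappa k)$ and sets $S_i\subset[k]$ of size $s$ such that, for all $i$ and $j$,
$$P_i(j)\le\frac\kappa k,\qquad P_i(j)\ge p_j\ \text{ if }j\notin S_i,\qquad P_i(j)\le(1-\gamma)p_j\ \text{ if }j\in S_i.$$

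For an integer $B\le d$, say that the sets $S_i$ are *$B$-balanced* on $T$ if they are chosen from $B$ disjoint blocks and, beneath every node $v$, each block is used by at most $\lceil m_v/B\rceil$ leaves. Pairwise disjoint sets are $d$-balanced on every tree.

**Theorem 1.** *Assume* (D). *Let $\Pi$ be a hierarchical prior on $[k]$ such that, almost surely, its tree has depth at most $L$ and the $S_i$ are $B$-balanced on it. Then, for every $N$,*
$$R_N(\Pi,\boldsymbol P)\ge c\,sd\left(\min\Big\{B^{1/L},\ \frac{N}{Lk\log(kd)}\Big\}-C\right),\tag{6}$$
*where $c,C>0$ depend only on $\kappa$ and $\gamma$.*

The bound holds at each individual $\boldsymbol P$, so the prior may depend on $\boldsymbol P$ and $N$. When the $S_i$ are disjoint, it also covers priors that learn the tree from the data.

**Example 1.** If $P_i$ is uniform on $[k]\setminus S_i$, then (D) holds with $p_j=1/k$, $\kappa=2$ and $\gamma=1$. Predicting with the uniform distribution on $[k]$ has risk at most $2sdN/k$. Hence the second term in the minimum in (6) cannot be removed.

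**Example 2.** Neither uniformity nor absent species are needed. Let $p$ be a probability vector with all entries of order $1/k$, and suppose $p(S_i)\le1/2$. Obtain $P_i$ by halving the masses on $S_i$ and renormalizing. Then (D) holds with $\gamma=1/3$.

For Dirichlet layers the lower bound does not improve with depth.

**Theorem 2.** *Assume* (D) *with pairwise disjoint $S_i$. Let $\Pi$ be a hierarchical prior on $[k]$ with Dirichlet layers and depth at most $L$. There are $c,C>0$, depending only on $\kappa$ and $\gamma$, such that*
$$R_N(\Pi,\boldsymbol P)\ge c\,dk\qquad\text{if }k\ge C\text{ and }N\ge CLk^2\log^2(kd)/s.$$
*If the tree is nonrandom, then for every $d\ge2$ the same conclusion holds for some $\boldsymbol P$ of the form in Example 1, whose sets need not be pairwise disjoint.*

## 4 Upper bounds for hierarchical Pitman–Yor processes

The next result shows that a Pitman–Yor layer pays only for the species whose unnormalized mass it increases. In this section $C$ depends only on $(\sigma_0,\theta_0,\theta)$.

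**Theorem 3.** *Suppose that vectors $y_v\in[1,Y]^k$, $v\in T$, satisfy $y_v\ge y_{v^-}$ coordinatewise. Let $a_v$ be the number of coordinates where the inequality is strict, and let $\bar y_i$ be $y_i$ normalized to sum to one. For every $\boldsymbol P$ and $N$, both $R_N(\Pi_T,\boldsymbol P)$ and $R_N^\circ(\Pi_T,\boldsymbol P)$ are at most*
$$N\sum_{i=1}^d\mathrm{KL}(P_i\|\bar y_i)+C\Big(k+\sum_{v\ne o}(1+a_v)\Big)\log(Nk|T|Y).\tag{7}$$

We apply this to distributions $Q_1,\dots,Q_d$ on $[k]$ such that, for some probability vector $p$ and some sets $S_i$,
$$Q_i(j)=\lambda_ip_j\quad\text{for }j\notin S_i,\qquad 0\le\lambda_i\le2.\tag{8}$$
The masses on $S_i$ are unrestricted. The bound on $\lambda_i$ is automatic if $p(S_i)\le1/2$. Let $S(v)$ be the union of the $S_i$ over the leaves beneath $v$.

**Theorem 4.** *Let $\boldsymbol P$ be arbitrary, let the $Q_i$ satisfy* (8), *and put $\mathcal E=N\sum_i\mathrm{KL}(P_i\|Q_i)$. Both risks of $\Pi_T$ satisfy the following bounds.*

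(i) *For every tree, they are at most*
$$\mathcal E+C\Big(k+|T|+\sum_{v\ne o}|S(v^-)|\Big)\log(Nk|T|).$$

(ii) *For a binary tree with $2d-1$ nodes and depth $\lceil\log_2d\rceil$, they are at most*
$$\mathcal E+C\Big(k+d+\log d\,\sum_i|S_i|\Big)\log(Nkd).$$

(iii) *For the tree of depth one, if $Q_i(j)\ge\lambda_ip_j$ for all $i$ and $j$, they are at most*
$$\mathcal E+C\Big(k+d+\sum_i|S_i|\Big)\log(Nkd).$$

Part (iii) and Theorem 1 make the asymmetry precise. Two levels suffice when each population has a few over-represented species. They need not suffice when it has a few under-represented ones.

**Remark 1.** In (ii), the populations may be assigned to the leaves in any order. The prior uses no knowledge of $p$, the $S_i$ or $N$, and with a diffuse base measure it does not use $k$. A uniformly random assignment gives a prior that is exchangeable across populations. By convexity of the Kullback–Leibler divergence, it satisfies the same bound.

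## 5 Minimax risk as a function of depth

Let $\mathcal S=\mathcal S(k,d,s)$ be the class of vectors of $d$ distributions that satisfy (8) with all $|S_i|\le s$. The model of [10] is the subclass with $\lambda_i=1$. Define
$$\mathcal R_L=\inf_\Pi\ \sup_{\boldsymbol P\in\mathcal S}R_N(\Pi,\boldsymbol P),$$
where the infimum is over hierarchical priors on $[k]$ with a nonrandom tree of depth at most $L$.

**Theorem 5.** *Let $d\ge2$, $1\le s\le k/4$, $L\ge1$ and $B=\min\{d,\lfloor k/s\rfloor\}$. There are absolute constants $c,C>0$ such that, if $N\ge CLB^{1/L}k\log(kd)$, then*
$$c\big(k+sdB^{1/L}\big)\le\mathcal R_L\le C\big(k+LsdB^{1/L}\big)\log(Nkd).\tag{9}$$
*The upper bound is attained by a prior of the form* (4). *If $sd\le k$, the lower bound also holds when random trees are allowed.*

*Moreover, if $N\ge k\log(2kd)$, every probability law $M$ for the observations satisfies*
$$\sup_{\boldsymbol P\in\mathcal S}\mathrm{KL}(\boldsymbol P^N\|M)\ge c(k+sd).\tag{10}$$

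By (10) and Theorem 4(ii), the balanced binary Pitman–Yor hierarchy is minimax among all procedures, within a factor of order $\log d\,\log(Nkd)$. At the other extreme, if $L=1$ and $d\ge k/s$, the lower bound in (9) has order $dk$. This is within a logarithmic factor of the benchmark (2).

**Example 3.** Fix $L$, take $s=1$, $N=k^3$ and $2\le d\le k$, and let $k\to\infty$. Up to logarithmic factors, the minimax risk per population at depth $L$ is
$$k/d+d^{1/L}.$$
Additional populations help until $d$ has order $k^{L/(L+1)}$, after which this rate increases. Its smallest value has order $k^{1/(L+1)}$. Thus two levels can reduce the cost per population from $k$ to $k^{1/2}$, three levels to $k^{1/3}$, and so on.

**Remark 2.** The lower bounds concern cumulative risk with directly observed species. They are not posterior contraction bounds at a single sample size, and they are not claimed for kernel mixtures. They also use the form (3), which does not cover nodes with several parents or layers that delete selected atoms of the parent. We have not determined the exact logarithmic factor in (9).

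## A Proofs

### A.1 Proof of Lemma 1

Every $\tilde p_v$ is supported on the atoms of the root. Given the labeling, the pushforwards satisfy (3), so $\Pi'$ is hierarchical.

Let $\pi(x)$ be the partition induced by $x\in[k]^{dN}$. It has at most $k$ blocks, and distinct atoms receive independent uniform labels. Hence $M_{\Pi'}(x)$ is at least $k^{-k}$ times the probability of $\pi(x)$ under $\Pi$. Also, $\boldsymbol P^N(x)$ is at most the probability of $\pi(x)$ under $\boldsymbol P^N$. Take the logarithm of the ratio and integrate. □

### A.2 Proof of Theorem 1

Constants in this proof and the next depend only on $\kappa$ and $\gamma$. Put
$$\nu=N/k,\qquad\Lambda=\log(kd),\qquad H=\nu/\Lambda,\qquad\Delta=\sqrt{8\kappa\Lambda\nu}.$$
We may assume that $k$ and $H$ exceed any prescribed constant. Otherwise (6) is trivial for large $C$, since $B\le k$.

Let $n_{i,j}$ be the count of species $j$ in sample $i$, and define
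$$E_i=\{|n_{i,j}-NP_i(j)|\le\Delta\text{ for all }j\},\qquad E=\bigcap_iE_i.$$
For large $H$ we have $\Delta\le\gamma\nu/(8\kappa)\le\gamma Np_j/8$. Therefore, on $E_i$,
$$n_{i,j}\le2\kappa\nu,\qquad n_{i,j}\ge(1-\tfrac\gamma8)Np_j\ \ (j\notin S_i),\qquad n_{i,j}\le(1-\tfrac{7\gamma}8)Np_j\ \ (j\in S_i).\tag{11}$$
Bernstein's inequality gives $\boldsymbol P^N(E)\ge1-2kd\,e^{-3\Lambda}\ge1/2$. Data processing, applied to the indicator of $E$, then yields
$$R_N(\Pi,\boldsymbol P)\ge\tfrac12\log\frac1{M_\Pi(E)}-\log2.\tag{12}$$
We bound the prior probability of $E$ conditionally on the tree, the root and all the weights. The bound will not depend on their values.

**Tables.** By (3), independent draws from $\tilde p_v$ can be produced as follows. Each draw selects an index $h$ with probability $w_{v,h}$. Draws with the same index $h\ge1$ form a table, and each draw with index $0$ forms its own table. The tables then receive independent labels from $\tilde p_{v^-}$.

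Fix $u\ne o$ and apply this construction from the leaves up to $u$. Given $\tilde p_{u^-}=q$, the observations beneath $u$ are divided into tables by a random partition whose law does not depend on $q$. The tables have independent labels with law $q$. Let $g_{i,h}$ be the number of observations of sample $i$ at table $h$.

Set $c_1=1-e^{-\gamma/(896\kappa^2)}$ and $t=8\kappa\Lambda/c_1$. Call sample $i$ *coarse* if
$$\sum_{h:\,g_{i,h}>t}g_{i,h}\ge\gamma N/8.$$
Finally, let
$$A(q)=\{j:q_j<(1-\gamma/2)p_j\}.$$

**Lemma 2.** *Condition on $q$ and on any configuration of the tables. Let $i$ be a leaf beneath $u$, and let $I$ be a set of such leaves with pairwise disjoint sets $S_i$. Then:*

(a) $\mathbb P(E_i)\le\exp(-c|A(q)\setminus S_i|)$;

(b) *if sample $i$ is coarse, $\mathbb P(E_i)\le e^{-ck}$;*

(c) $\mathbb P(\bigcap_{i\in I}E_i)\le\exp\big(-c\min\{k,\ H\sum_{i\in I}|S_i\setminus A(q)|\}\big)$.

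*Proof.* (a) Let $J=A(q)\setminus S_i$. A table has only one label, so expanding the product gives
$$\mathbb E\prod_{j\in J}n_{i,j}\le\prod_{j\in J}Nq_j.$$
By (11) and Markov's inequality,
$$\mathbb P(E_i)\le\Big(\frac{1-\gamma/2}{1-\gamma/8}\Big)^{|J|}\le e^{-3\gamma|J|/8}.$$

(b) If $|A(q)|\ge k/2$, apply (a) and $s\le k/4$. Otherwise at least $k/4$ species satisfy
$$1/(2\kappa k)\le q_j\le4/k.$$
Choose $m=\lfloor\gamma k/(32\kappa)\rfloor$ of them, say $j_1,\dots,j_m$. We may assume that all $g_{i,h}\le2\kappa\nu$, since $E_i$ is impossible otherwise.

Reveal which tables have label $j_1$, then which have label $j_2$, and so on. Suppose that the first $r-1$ counts lie in the windows that define $E_i$. They account for at most $2\kappa\nu m\le\gamma N/16$ observations of sample $i$. So the remaining tables with $g_{i,h}>t$ hold at least $\gamma N/16$ of them.

Each remaining table independently has label $j_r$ with probability
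$$\pi=\frac{q_{j_r}}{1-\sum_{l<r}q_{j_l}}\in\Big[\frac1{2\kappa k},\frac12\Big].$$
The conditional characteristic function $\varphi$ of $n_{i,j_r}$ therefore satisfies
$$|\varphi(\xi)|\le\exp\Big(-\frac1{4\kappa k}\sum_{h\text{ remaining}}\big(1-\cos(\xi g_{i,h})\big)\Big).$$
We use $1-(\sin x)/x\ge\min\{1,x^2\}/7$. For $t<g\le2\kappa\nu$, it shows that the average of $1-\cos(\xi g)$ over $0\le\xi\le(t\nu)^{-1/2}$ is at least $g/(14\kappa\nu)$. For some $\xi$ in this interval, the sum above is thus at least $\gamma k/(224\kappa)$. For this $\xi$ we have $|\varphi(\xi)|\le1-c_1$.

Let $\omega$ be the conditional probability that $n_{i,j_r}$ misses its window. Then
$$|\varphi(\xi)|\ge\mathbb E\cos\big(\xi(n_{i,j_r}-NP_i(j_r))\big)\ge1-2\omega-\frac{\Delta^2}{2t\nu}=1-2\omega-\frac{c_1}2.$$
Hence $\omega\ge c_1/4$. Iterating gives $\mathbb P(E_i)\le(1-c_1/4)^m\le e^{-ck}$.

(c) If some sample in $I$ is coarse, apply (b). Otherwise put $D_i=S_i\setminus A(q)$, $W=\sum_{i\in I}\sum_{j\in D_i}n_{i,j}$ and $\lambda=\gamma/(4t)$. Since the $D_i$ are disjoint,
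$$\mathbb Ee^{-\lambda W}=\prod_h\Big(1-\sum_{i\in I}q(D_i)\big(1-e^{-\lambda g_{i,h}}\big)\Big).$$
For $g\le t$ we have $1-e^{-\lambda g}\ge(1-\gamma/8)\lambda g$. In each sample $i\in I$, such tables hold at least $(1-\gamma/8)N$ observations. Moreover $q(D_i)\ge(1-\gamma/2)p(D_i)$. It follows that
$$\mathbb Ee^{-\lambda W}\le\exp\Big(-\lambda N(1-\tfrac{3\gamma}4)\sum_{i\in I}p(D_i)\Big).$$
By (11) and Markov's inequality,
$$\mathbb P\Big(\bigcap_{i\in I}E_i\Big)\le\exp\Big(-\frac{\lambda N\gamma}8\sum_{i\in I}p(D_i)\Big)\le\exp\Big(-cH\sum_{i\in I}|D_i|\Big).\qquad\square$$

**The cost of a subtree.** Parts (a) and (c) remain true after averaging over the tables. Let $c_*=c/8$, with $c$ as in Lemma 2. Write $E(v)$ for the intersection of the $E_i$ beneath $v$, and put $\bar m_v=\min\{m_v,B\}$. Set $\Phi_v=1$ at the leaves, and at the other nodes set
$$\Phi_v=m_v-\frac1{c_*s}\log\sup_q\mathbb P(E(v)\mid\tilde p_v=q).$$
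For a child $u$ of $v$, let
$$f_u(q)=m_u-\frac1{c_*s}\log\mathbb P(E(u)\mid\tilde p_v=q).$$
The subtrees are independent given $\tilde p_v$, so $\Phi_v=\inf_q\sum_uf_u(q)$.

Fix $q$. Call a block *covered* if at least half of its species lie in $A(q)$, and let $\beta\le B$ be the number of covered blocks. Call a child *exposed* if more than half of the leaves beneath it use uncovered blocks. We claim that
$$f_u\ge\max\{\Phi_u,\beta\}\ \text{ for every child},\qquad f_u\ge\min\{B,Hm_u\}\ \text{ if }u\text{ is exposed}.\tag{13}$$

Conditioning on $\tilde p_u$ gives $f_u\ge\Phi_u$. For every $i$ we have $|A(q)\setminus S_i|\ge(\beta-1)s/2$, so Lemma 2(a) and $m_u\ge1$ give $f_u\ge\beta$.

For the last bound, each block is used beneath $u$ at most $\lceil m_u/B\rceil\le2m_u/\bar m_u$ times. An exposed child therefore has at least $\bar m_u/4$ distinct uncovered blocks beneath it. Apply Lemma 2(c) with one leaf for each. Since $k\ge sB$ and $H\ge1$, this gives
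$$f_u\ge\min\{B,H\bar m_u\}=\min\{B,Hm_u\}.$$

**Lemma 3.** *If the subtree rooted at $v$ has depth at most $\ell$, where $\ell\ge1$, then*
$$\Phi_v\ge m_v\min\Big\{\frac H{\ell+1},\ \frac{\bar m_v^{1/\ell}}8\Big\}.$$

*Proof.* The claim is trivial at leaves. Let $v$ be an internal node whose subtree has depth at most $\ell+1$, where now $\ell\ge0$. If $\ell\ge1$, assume the claim for $\ell$. Put
$$\vartheta=\frac1{\ell+1},\qquad\psi(z)=\min\{\vartheta H,\ (8^{-\ell}z)^\vartheta\}.$$
We first show that every child $u$ satisfies
$$\max\{\Phi_u,z\}\ge m_u\psi(z),\qquad0\le z\le B.\tag{14}$$
If $\ell=0$, then $m_u=1$ and $\psi(z)\le z$. If $\ell\ge1$, either $\Phi_u\ge m_u\vartheta H$, which suffices, or $\Phi_u\ge m_u(8^{-\ell}\bar m_u)^{1/\ell}$. In the latter situation there are two cases.

- If $m_u\le B$, then $\max\{\Phi_u,z\}\ge\Phi_u^{1-\vartheta}z^\vartheta\ge m_u(8^{-\ell}z)^\vartheta$.
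- If $m_u>B$, then $\Phi_u/m_u\ge\max\{1,(8^{-\ell}B)^{1/\ell}\}\ge(8^{-\ell}B)^\vartheta$.

This proves (14). By (13), every child has $f_u\ge m_u\psi(\beta)$, and every exposed child has $f_u\ge m_u\psi(B)$.

Let $xm_v$ be the number of leaves beneath children that are not exposed. At least half of these leaves use covered blocks. Balance at $v$ gives $\beta\ge x\bar m_v/4$. The function $\psi$ is nondecreasing and $\psi(xz)\ge x^\vartheta\psi(z)$ for $0\le x\le1$. Hence
$$\sum_uf_u\ge m_v\,\psi(\bar m_v/4)\,(1-x+x^{1+\vartheta}).$$
Finally,
$$1-x+x^{1+\vartheta}\ge1-\vartheta x\log(1/x)\ge1-\frac\vartheta2\ge\max\Big\{\frac{\ell+1}{\ell+2},\,2^{-\vartheta}\Big\}.$$
Therefore $\sum_uf_u\ge m_v\min\{H/(\ell+2),\ \bar m_v^\vartheta/8\}$ for every $q$, which completes the induction. □

At the root $m_o=d$ and $\bar m_o=B$. Averaging over the tree, the root and the weights gives
$$M_\Pi(E)\le\exp\Big[-c_*sd\Big(\min\Big\{\frac H{L+1},\frac{B^{1/L}}8\Big\}-1\Big)\Big].$$
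Together with (12), this proves (6). □

### A.3 Proof of Theorem 2

We keep the notation of Section A.2. The assumptions make $k$ and $H$ as large as needed. This time we condition on the tree, the root and the concentrations.

**One pair of leaves.** Let $S_i$ and $S_{i'}$ be disjoint, and let $v$ be the last common ancestor of $i$ and $i'$. We show that
$$\sup_q\mathbb P(E_i\cap E_{i'}\mid\tilde p_v=q)\le e^{-ck}.\tag{15}$$
If $|S_i\setminus A(q)|\ge s/2$, this follows from Lemma 2(c), because $Hs\ge k$. Otherwise $D=S_i\cap A(q)$ has at least $s/2$ elements and is disjoint from $S_{i'}$. Consider the concentrations on the path from $v$ to $i'$.

Suppose first that one of them satisfies $\alpha\le N/(24t)^2$. At that layer, the number of tables of sample $i'$ is stochastically bounded by a sum of independent Bernoulli variables with parameters $\alpha/(\alpha+r)$, $0\le r<N$. The mean of this sum is at most
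$$1+\alpha\log(1+N/\alpha)\le1+\sqrt{\alpha N}\le N/(12t).$$
Tables can only merge at higher layers. By Chernoff's bound, fewer than $N/(2t)$ tables reach $v$, except with probability $e^{-N/(3t)}\le e^{-k}$. With so few tables the sample is coarse, and Lemma 2(b) gives (15).

Suppose instead that all these concentrations exceed $N/(24t)^2$. Then
$$V:=\frac1N+\sum_{\text{path}}\frac1\alpha\le\frac{CL\Lambda^2}N.$$
Let $W\sim\mathrm{Beta}(\alpha x,\alpha(1-x))$ and $0<\lambda<\alpha$. Multiplying $W$ by an independent gamma variable of shape $\alpha$ and mean one gives a gamma variable of shape $\alpha x$ and rate $\alpha$. Jensen's inequality then yields
$$\mathbb Ee^{\lambda W}\le(1-\lambda/\alpha)^{-\alpha x}\le\exp\Big(\frac{x}{1/\lambda-1/\alpha}\Big).$$
This also holds in the degenerate cases $x=0,1$. The final bound holds for a binomial frequency with mean $x$, with $N$ in place of $\alpha$, because $e^z-1\le z/(1-z)$ for $0\le z<1$. Iterating along the path,
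$$\mathbb E\Big[\exp\Big(\frac\lambda N\sum_{j\in D}n_{i',j}\Big)\,\Big|\,\tilde p_v=q\Big]\le\exp\Big(\frac{\lambda q(D)}{1-\lambda V}\Big),\qquad 0<\lambda<1/V.$$
Take $\lambda=\gamma/(4V)$. Since $D\subset A(q)$, the exponent on the right is at most $\lambda(1-\gamma/4)p(D)$. By (11),
$$\mathbb P(E_{i'}\mid\tilde p_v=q)\le e^{-\lambda\gamma p(D)/8}\le\exp\Big(-\frac{csN}{Lk\Lambda^2}\Big).$$
The assumption on $N$ now gives (15).

**Many pairs.** Match $2\lfloor d/2\rfloor$ leaves so as to minimize the total length of the connecting paths. These paths are edge-disjoint, since two paths sharing an edge could be shortened by exchanging partners.

Generate the process using an independent random variable for each edge and each sample. Take a pair whose last common ancestor is deepest. The events of the other pairs do not depend on the variables along its path. Indeed, they depend only on their own paths and samples and on edges above their own common ancestors. We may therefore integrate out the chosen pair using (15), and repeat. This gives
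$$M_\Pi(E)\le e^{-ck\lfloor d/2\rfloor},$$
and (12) proves the first assertion.

Disjointness was used only within pairs. For a nonrandom tree, choose the matching first, fix two disjoint sets of size $s$, and give one to each member of every pair. An unmatched leaf receives either set. This proves the second assertion. □

### A.4 Proof of Theorem 3

We first record the behavior of a stable variable whose index is close to one.

**Lemma 4.** *Let $0<\eta\le1/2$ and $0<\varepsilon\le\eta^2/8$, and suppose $\mathbb Ee^{-uU}=e^{-u^{1-\varepsilon}}$. Then, for all $x\ge1$,*
$$\mathbb P(|U-1|\le3\eta)\ge1-\frac{4\varepsilon}{\eta^2},\qquad\mathbb P(|U-x|\le3\eta)\ge\frac{\varepsilon\eta}{4x^2}.$$

*Proof.* The variable $U$ is the sum of the points of a Poisson process with intensity $a\varepsilon z^{\varepsilon-2}\,\mathrm dz$, where $a=(1-\varepsilon)/\Gamma(1+\varepsilon)\in[1-\varepsilon,1]$. Let $U'$ be the sum of the points in $(0,\eta]$. It has mean $a\eta^\varepsilon\in[1-\varepsilon/\eta,1]$ and variance at most $\varepsilon$. Thus $\mathbb E(U'-1)^2\le2\varepsilon$, and
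$$\mathbb P(|U'-1|>\eta)\le2\varepsilon/\eta^2\le1/4.$$
The points above $\eta$ are independent of $U'$, and their expected number is at most $2\varepsilon/\eta\le1/8$. This gives the first bound.

For the second, require that $|U'-1|\le\eta$, that there be exactly one point above $\eta$, and that it lie in $(x-1+\eta,\,x-1+2\eta]$. The intensity on this interval is at least $\varepsilon/(2x^2)$. The event therefore has probability at least $\frac34e^{-1/8}\varepsilon\eta/(2x^2)\ge\varepsilon\eta/(4x^2)$. □

By Lemma 1, it suffices to bound $R_N^\circ$ with a diffuse base measure. Put
$$\Omega=Nk|T|Y,\qquad\delta=\frac1{N|T|},\qquad\eta=\frac\delta{24},\qquad\varepsilon_0=\frac{\eta^2}{16\Omega}.$$
Append the coordinate $y_v(k+1)=1/N$ to each $y_v$, and let $r_v$ be the normalized vector. All its entries are at least $1/\Omega$.

Partition the sample space into the first $k$ stick-breaking atoms of the root and their complement. Let $q_v$ be the vector of masses that $\tilde p_v$ gives to these $k+1$ cells. For positive vectors, define
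$$\operatorname{osc}(q,r)=\max_j\log\frac{q_j}{r_j}-\min_j\log\frac{q_j}{r_j}.$$
This quantity is unchanged by rescaling either vector. For probability vectors it bounds every $|\log(q_j/r_j)|$.

**The root.** Let $b_j=r_o(j)/\sum_{l\ge j}r_o(l)$ for $j\le k$, so that $1/\Omega\le b_j\le1-1/\Omega$. Require that
$$|V_j-b_j|\le\frac\delta{4k\Omega}\qquad(j\le k).$$
Each coordinate of $q_o$ is a product of at most $k$ factors $V_j$ or $1-V_j$. The logarithm of each factor is within $\delta/(2k)$ of its target. Hence $\operatorname{osc}(q_o,r_o)\le\delta$.

The beta function decreases in its second argument, so the density of $V_j$ at $x$ is at least $c(1-x)^{|\theta_0|+k}$, uniformly in $j\le k$. On the required set, $\prod_{j\le k}(1-V_j)\ge1/(e\Omega)$. The requirement therefore has probability at least
$$\Big(\frac{c\delta}{2k\Omega}\Big)^k(e\Omega)^{-|\theta_0|-k}\ge\Omega^{-Ck}.$$

**One edge.** Require that $\varepsilon=1-\sigma\in[\varepsilon_0/2,\varepsilon_0]$. This has probability at least $\Omega^{-C}$. Suppose that $\operatorname{osc}(q_{v^-},r_{v^-})\le1$, and put
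$$x_j=y_v(j)/y_{v^-}(j)\in[1,Y],\qquad\mu_j=q_{v^-}(j)^{1/\sigma}U_j.$$
Consider the event that $|U_j-x_j|\le3\eta$ for all $j\le k+1$. Exactly $a_v$ of the $x_j$ differ from one. By Lemma 4, before the change of measure (5) this event has probability at least
$$\Big(1-\frac{4(k+1)\varepsilon}{\eta^2}\Big)\Big(\frac{\varepsilon\eta}{4Y^2}\Big)^{a_v}\ge\frac34\,\Omega^{-Ca_v}.$$
On the event, $\sum_j\mu_j\le2Y$. Since $\sigma\ge1/2$, the density (5) is at least $cY^{-\theta}$. So under the Pitman–Yor law the event has probability at least $\Omega^{-C(1+a_v)}$.

The entries of $q_{v^-}$ are at least $1/(e\Omega)$, and $|\log(U_j/x_j)|\le6\eta$ on the event. Consequently,
$$\operatorname{osc}(q_v,r_v)\le\operatorname{osc}(q_{v^-},r_{v^-})+\Big(\frac1\sigma-1\Big)\log(e\Omega)+12\eta\le\operatorname{osc}(q_{v^-},r_{v^-})+\delta.$$

**The whole tree.** Apply the last step from the root downwards. We obtain an event $G$ on which $\operatorname{osc}(q_v,r_v)\le|T|\delta=1/N$ at every node, and
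$$\log\frac1{\mathbb P(G)}\le C\Big(k+\sum_{v\ne o}(1+a_v)\Big)\log\Omega.$$
On $G$ we have $q_i(j)\ge e^{-2/N}\bar y_i(j)$ for every leaf $i$ and every $j\le k$. The first $k$ atoms are distinct. Hence each partition of the observations has prior probability at least $\mathbb P(G)e^{-2d}$ times its probability under sampling from $(\bar y_1,\dots,\bar y_d)$. By data processing,
$$R_N^\circ(\Pi_T,\boldsymbol P)\le N\sum_i\mathrm{KL}(P_i\|\bar y_i)+2d+\log\frac1{\mathbb P(G)}.$$
This proves (7). □

### A.5 Proof of Theorem 4

Let $\zeta=1/(Nk)$ and define
$$z_i(j)=p_j+\zeta+\frac{Q_i(j)-\lambda_ip_j}{\lambda_i+\zeta},\qquad y_i=z_i/\zeta.$$
Then $1\le y_i(j)\le3N^2k^2$, and
$$0\le(\lambda_i+\zeta)z_i(j)-Q_i(j)=\zeta(p_j+\lambda_i+\zeta)\le4\zeta.$$
It follows that $\bar y_i\ge Q_i/(1+4/N)$. Hence $N\sum_i\mathrm{KL}(P_i\|\bar y_i)\le\mathcal E+4d$.

At an internal node $v$, let $y_v$ be the coordinatewise minimum of the $y_i$ beneath it. Then $y_v\ge y_{v^-}$ for all $v\ne o$. Outside $S(v^-)$, both vectors have $j$-th coordinate $1+p_j/\zeta$. Thus $a_v\le|S(v^-)|$, and Theorem 3 gives (i).

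In (ii), each leaf has at most $\lceil\log_2d\rceil$ ancestors, each with two children. So
$$\sum_{v\ne o}|S(v^-)|\le2\lceil\log_2d\rceil\sum_i|S_i|,$$
and (i) applies.

In (iii), take instead $y_o(j)=1+p_j/\zeta$. The hypothesis gives $y_i\ge y_o$, with $a_i\le|S_i|$, and Theorem 3 applies. □

### A.6 Proof of Theorem 5

**The bound for all procedures.** Choose a set $J$ with $[\lceil k/2\rceil]\subset J\subset[k]$ and arbitrary sets $S_i\subset[s]$. Let $P_i$ be uniform on $J\setminus S_i$. Since $s\le|J|/2$, this gives $2^{sd+\lfloor k/2\rfloor}$ members of $\mathcal S$.

For each member, consider the event that the set of species observed in every sample equals its support. Under that member, the event has probability at least $1-kd\,e^{-N/k}\ge1/2$. These events are disjoint, so one of them has $M$-probability at most $2^{-sd-\lfloor k/2\rfloor}$. As in (12), the corresponding risk is at least
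$$\tfrac12\big(sd+\lfloor k/2\rfloor-2\big)\log2\ge c(k+sd).$$
This proves (10).

**The lower bound in (9).** Given a nonrandom tree, order its leaves so that those beneath any node are consecutive. Assign $B$ disjoint blocks of size $s$ to the leaves cyclically. This assignment is $B$-balanced. If $sd\le k$, then $B=d$, and any assignment of disjoint blocks is balanced on every tree.

Take the distributions of Example 1, which belong to $\mathcal S$. Theorem 1 and the assumption on $N$ give risk at least $c\,sd(B^{1/L}-C)$. If $B^{1/L}\ge2C$, combine this with (10). Otherwise (10) alone suffices.

**The upper bound in (9).** Fix any admissible $(\sigma_0,\theta_0,\theta)$. We may assume $L\le L'=\lceil\log_2B\rceil$. For larger $L$ we can use depth $L'$, since $L'B^{1/L'}\le2LB^{1/L}$.

Let $b=\lceil B^{1/L}\rceil$. Divide the leaves into groups of size $b$, with at most one smaller group, and give each group a parent. Repeat with the parents until $L-1$ rounds have been made, and attach the resulting nodes to the root. The tree has depth $L$ and at most $Ld+1$ nodes.

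Each of the $L-1$ rounds contributes at most $bsd$ to $\sum_{v\ne o}|S(v^-)|$. The root has $\lceil d/b^{L-1}\rceil\le2db/B$ children. Each contributes at most $\min\{k,sd\}\le2sB$. Hence
$$\sum_{v\ne o}|S(v^-)|\le(L+3)\,bsd.$$
Theorem 4(i), with $Q_i=P_i$, completes the proof. □
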